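# The 2D subarray polytope: a short characterization of the facets with integer coefficients and right-hand side one

Claude

*Autonomous unpublished manuscript*

**Abstract**

The *2D subarray polytope* is the convex hull of the origin and the incidence vectors of the rectangles in a grid. We show that a valid inequality $\pi x\le 1$ with integer coefficients induces a facet of this polytope if and only if every pixel lies in a rectangle that satisfies it with equality. The proof takes a few lines and consists in cutting one rectangle in two. The general sufficient conditions of Koch and Marenco for valid inequalities $\pi x\le 1$ with coefficients in $\{-1,0,1\}$ follow at once, as does a converse that they proposed on computational evidence.

*Keywords:* maximum subarray problem, polyhedral combinatorics, facets

## 1. Introduction

The *maximum 2D subarray problem* asks for a block of consecutive rows and columns of a real matrix whose entries have the largest possible sum. It is the pricing problem that appears when the ones of a binary image are covered with few rectangles by column generation. This application led Koch and Marenco [1, 2] to study the facets of the associated polytope.

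For matrices with a single row, the polytope is described by nonnegativity and by inequalities with alternating coefficients $1,-1,\dots,1$. This is contained in the work of Gröflin and Liebling on trees [3], and was also obtained by Dahl [4]. In two dimensions, the central result of [2] is a sufficient condition for a valid inequality $\pi x\le1$ with $\pi\in\{-1,0,1\}^{mn}$ to induce a facet. It is given as Theorem 2 of that paper, and in a second form, involving a list of rectangles, as Theorem 6. Its proof first treats the zero coefficients through a lemma with three cases, the last of which compares four rectangles, and handles the coefficients $1$ and $-1$ by separate arguments. We know of no other proof.

Here we prove both theorems by a single argument that makes no distinction among the coefficients. If a rectangle of weight $1$ is cut in two, then validity and integrality force one of the pieces to have weight $1$ as well. This yields a necessary and sufficient condition for every valid inequality with integer coefficients and right-hand side $1$. No result of [2] is used.

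The linear algebra we need is the standard indirect method for facets [5], also employed in [2]. The idea of rectangles of weight $1$ that bring in one new pixel at a time comes from Theorem 6 of [2], where their existence is a hypothesis. Our point is that they can always be found by cutting. For a different polyhedron, defined by bounding boxes, Niu, Dey, Günlük and Lee [6] obtain by uncrossing tight sets that introduce one element at a time.

Section 2 fixes the notation. Section 3 proves the characterization and then deduces the theorems of [2] on facets. Section 4 discusses the scope of the argument.

## 2. The 2D subarray polytope

Let $m,n\ge1$, and call the elements of $P=\{1,\dots,m\}\times\{1,\dots,n\}$ *pixels*. A *rectangle* is a nonempty subset of $P$ that is a product of two integer intervals. We write $\square(p,q)$ for the smallest rectangle containing the pixels $p$ and $q$. For $\lambda\in\mathbb R^{mn}$ and $B\subseteq P$, let $\lambda(B)=\sum_{p\in B}\lambda_p$.

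**Definition 1** ([1, 2]). *The polytope $P^\square_{m,n}\subseteq\mathbb R^{mn}$ is the convex hull of $\mathbf 0$ and the incidence vectors of all rectangles.*

Thus $\pi x\le1$ is valid for $P^\square_{m,n}$ exactly when every rectangle $R$ has *weight* $\pi(R)\le1$. We call $R$ *tight* if $\pi(R)=1$. The usual test for facets takes the following form.

**Proposition 1.** *A valid inequality $\pi x\le1$ induces a facet of $P^\square_{m,n}$ if and only if $\lambda=\mathbf 0$ is the only vector with $\lambda(R)=0$ for every tight rectangle $R$.*

*Proof.* The polytope contains $\mathbf 0$ and the unit vectors, so it has dimension $mn$. The face is therefore a facet if and only if $mn$ tight rectangles have affinely independent incidence vectors. These vectors lie on a hyperplane that misses the origin, so affine and linear independence agree for them. Hence the face is a facet if and only if they span $\mathbb R^{mn}$. $\square$

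## 3. Facets of the 2D subarray polytope

**Lemma 1.** *Let $\pi x\le1$ be valid for $P^\square_{m,n}$, with $\pi\in\mathbb Z^{mn}$. If a set $S\subseteq P$ meets some tight rectangle, then some tight rectangle contains exactly one pixel of $S$.*

*Proof.* Let $R$ be a smallest tight rectangle meeting $S$, and suppose that it contains two pixels of $S$. A horizontal or vertical cut between them splits $R$ into two rectangles, both meeting $S$. Their weights are integers, are at most $1$, and add up to $1$. So one of the two is tight, contrary to the choice of $R$. $\square$

**Theorem 1.** *Let $\pi x\le1$ be valid for $P^\square_{m,n}$, with $\pi\in\mathbb Z^{mn}$. This inequality induces a facet if and only if every pixel lies in a tight rectangle.*

*Proof.* We use Proposition 1.

($\Leftarrow$) Let $\lambda\ne\mathbf 0$. By Lemma 1, some tight rectangle $R$ contains exactly one pixel $p$ of the support of $\lambda$. Then $\lambda(R)=\lambda_p\ne0$.

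($\Rightarrow$) If a pixel lies in no tight rectangle, then its unit vector $\lambda$ has $\lambda(R)=0$ for every tight $R$. $\square$

### 3.1. The general sufficient conditions and a converse

Let $I^\pi_c$ be the set of pixels with coefficient $c$. Following [2], a pixel $q\in I^\pi_0$ is *reachable* from $p$ if $\square(p,q)\setminus\{p\}\subseteq I^\pi_0$.

**Corollary 1** ([2, Theorem 2]). *Let $\pi x\le1$ be valid, with $\pi\in\{-1,0,1\}^{mn}$. Suppose that*

*(a) each $q\in I^\pi_0$ is reachable from some $p\in I^\pi_1$, and*

*(b) each $r\in I^\pi_{-1}$ admits $p,p'\in I^\pi_1$ with $\square(p,p')\cap I^\pi_1=\{p,p'\}$ and $\square(p,p')\cap I^\pi_{-1}=\{r\}$.*

*Then $\pi x\le1$ induces a facet of $P^\square_{m,n}$.*

*Proof.* Each pixel of $I^\pi_1$ is itself a tight rectangle. The rectangles $\square(p,q)$ in (a) and $\square(p,p')$ in (b) are tight and cover the other pixels. Theorem 1 applies. $\square$

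**Corollary 2.** *Every valid inequality $\pi x\le1$ with $\pi\in\mathbb Z^{mn}$ and $\pi(P)=1$ induces a facet of $P^\square_{m,n}$.*

*Proof.* The rectangle $P$ is tight, so Theorem 1 applies. $\square$

Corollary 2 contains Theorem 6 of [2]. That theorem asserts that $\pi x\le 1$ induces a facet when $\pi\in\{-1,0,1\}^{mn}$, $|I^\pi_1|=|I^\pi_{-1}|+1$, condition (a) above holds, and there are rectangles $R_1,\dots,R_k$ such that

- (L1) their union contains $I^\pi_{-1}$,
- (L2) $|R_t\cap I^\pi_1|=|R_t\cap I^\pi_{-1}|+1$ for each $t$, and
- (L3) each $R_t$ contains exactly one pixel of $I^\pi_{-1}$ outside $R_1\cup\dots\cup R_{t-1}$.

Validity is an implicit hypothesis there, and it is needed: $\pi=(1,1,-1)$ with $R_1=P$ meets all the other conditions but is not valid. Since $|I^\pi_1|=|I^\pi_{-1}|+1$ means $\pi(P)=1$, Corollary 2 gives the conclusion without using reachability or the list.

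Koch and Marenco suggested that, under the remaining hypotheses of their theorem, every facet admits such a list. They checked this by computer on the $3\times5$, $4\times4$ and $3\times6$ grids. Lemma 1 proves it for all grids, with no assumption on $\pi(P)$ or on reachability.

**Corollary 3.** *If $\pi\in\{-1,0,1\}^{mn}$ and $\pi x\le1$ induces a facet of $P^\square_{m,n}$, then there is a list of rectangles satisfying (L1)–(L3). The list is empty when $I^\pi_{-1}=\emptyset$.*

*Proof.* Condition (L2) says that $R_t$ is tight. Having chosen $R_1,\dots,R_{t-1}$, let $S$ be the set of pixels of $I^\pi_{-1}$ that they do not cover, and stop if $S=\emptyset$. Otherwise $S$ meets a tight rectangle by Theorem 1, and Lemma 1 provides a tight rectangle $R_t$ with exactly one pixel of $S$. $\square$

### 3.2. The explicit families

The other families in [2] need little more than a check of validity. Below, the named pixels are distinct, $p_t=(i_t,j_t)$, and all unspecified coefficients are zero. The brackets indicate the results of [2] that each case contains, up to a reflection of the grid.

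**Corollary 4.** *The inequality $\pi x\le1$ induces a facet of $P^\square_{m,n}$ in each of the following cases.*

1. [Theorems 3 and 4] *$I^\pi_1=\{p_1,\dots,p_k\}$ with $i_1\le\dots\le i_k$ and $j_1\le\dots\le j_k$, and $I^\pi_{-1}=\{q_1,\dots,q_{k-1}\}$ with $q_t\in\square(p_t,p_{t+1})$.*

2. [Theorem 5] *$I^\pi_1=\{p_1,p_2,p_3\}$ and $I^\pi_{-1}=\{q_1,q_2\}$, with $q_1\in\square(p_1,p_2)\cap\square(p_1,p_3)$ and $q_2\in\square(p_2,p_3)$.*

3. [Theorems 8 and 9] *$I^\pi_1=\{p_1,\dots,p_k\}$ with $k\ge2$, and a pixel $c$ lying in $\square(p_s,p_t)$ for all $s\ne t$ has coefficient $1-k$.*

4. [Corollaries 2 and 3] *$\pi$ arises from case 3 by giving coefficients $1$ and $-1$ to two further pixels $p$ and $q$, respectively, where $q\in\square(p,p_t)$ for all $t$.*

5. [Theorem 7] *$I^\pi_1=\{p_1,p_2,p_3\}$ with $i_1\le i_2\le i_3$ and $j_1<j_3<j_2$, and $I^\pi_{-1}=\{q_1,q_2,q_3\}$. The pixels $q_1,q_2,q_3$ lie in $\square(p_1,p_2)$, $\square(p_2,p_3)$, $\square(p_1,p_3)$, respectively, and none lies in two of these rectangles.*

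*Proof.* For validity it suffices to consider a rectangle $R$ with at least two pixels of $I^\pi_1$.

- In case 1, let $s$ and $t$ be the least and greatest indices of such pixels. Then $R$ contains at most $t-s+1$ pixels of $I^\pi_1$, and it contains $q_s,\dots,q_{t-1}$.
- In cases 2 and 5, $R$ contains a pixel of $I^\pi_{-1}$, and it contains all of them if it contains $p_1,p_2,p_3$.
- In case 3, $R$ contains $c$.
- In case 4, if $R$ contains $p$ then it contains $q$, so its weight is at most its weight in case 3.

Thus $\pi(R)\le1$ in every case. In cases 1–4 we have $\pi(P)=1$, and Corollary 2 finishes the proof.

In case 5, the hypotheses place $q_1$, $q_2$ and $q_3$ in the regions $\{i<i_2,\ j>j_3\}$, $\{i>i_2,\ j>j_3\}$ and $\{i>i_2,\ j<j_3\}$, respectively. In particular $i_2<i_3$. Hence each of the rectangles $\{i\le i_2\}$, $\{j\le j_3\}$ and $\{i\ge i_2,\ j\ge j_3\}$ contains exactly two pixels of $I^\pi_1$ and one of $I^\pi_{-1}$. These three tight rectangles cover $P$, and Theorem 1 applies. $\square$

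## 4. Conclusions

Theorem 1 settles, for right-hand side $1$, the question raised in [2] of characterizing the facet-inducing valid inequalities with coefficients in $\{-1,0,1\}$, and it does so for arbitrary integer coefficients. It can be restated as follows: a valid inequality $\pi x\le 1$ with integer $\pi$ induces a facet exactly when no coefficient can be raised by $1$ without losing validity. In this form it parallels Padberg's theorem that a clique inequality induces a facet of the stable set polytope exactly when the clique is maximal [7].

The only geometry used in Lemma 1 is that two pixels of a rectangle can be separated by splitting it into two rectangles. The proof of Theorem 1 therefore applies unchanged to boxes in arrays of any dimension.

The theorem does not extend to larger right-hand sides or, equivalently after scaling, to fractional coefficients. On the $1\times2$ grid, the whole grid satisfies $x_{11}+x_{12}\le2$ with equality, but the induced face is a single vertex of a square. We make no claim about the facets whose integer form requires a right-hand side greater than $1$.

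## References

[1] I. Koch, J. Marenco, The 2D subarray polytope, Electronic Notes in Theoretical Computer Science 346 (2019) 557–566.

[2] I. Koch, J. Marenco, The maximum 2D subarray polytope: facet-inducing inequalities and polyhedral computations, Discrete Applied Mathematics 323 (2022) 286–301.

[3] H. Gröflin, T. M. Liebling, Connected and alternating vectors: polyhedra and algorithms, Mathematical Programming 20 (1981) 233–244.

[4] G. Dahl, Polytopes related to interval vectors and incidence matrices, Linear Algebra and its Applications 435 (11) (2011) 2955–2960.

[5] G. L. Nemhauser, L. A. Wolsey, Integer and Combinatorial Optimization, Wiley, New York, 1988.

[6] A. Niu, S. Dey, O. Günlük, J. Lee, Boxing problem, arXiv:2610.38085 (2026).

[7] M. W. Padberg, On the facial structure of set packing polyhedra, Mathematical Programming 5 (1973) 199–215.
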